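# Exact asymptotic sample sizes for Gaussian laws with regular spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

For a centered Gaussian law on a Hilbert space with regularly varying covariance eigenvalues, we find the least number of points needed for quadratic Wasserstein accuracy $\delta$, up to a factor $1+o(1)$ as $\delta\to0$. Independent equal-mass draws from a suitable law reach this accuracy in mean square with asymptotically as few points as the best deterministic weighted cloud. For Brownian motion in $L^2[0,1]$ the number is asymptotic to $c\,\delta^{-1}\exp(2/(\pi^2\delta^2))$, with $c$ determined by a scalar equation. The same expansion gives the constant term in the quantization error of a standard Gaussian vector of growing dimension $d$ at fixed positive rate, with a transition at $3^{d/2}$ points. It also shows that Zador's random upper bound for the quadratic quantization coefficient has relative error $o(1/d)$.

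## Contents

1. Introduction
2. The size of optimal Gaussian clouds
3. A Poisson bound for deterministic clouds
4. Optimal sampling with equal masses

## 1 Introduction

Schubr [1] asks how many samples a Gaussian tangent law needs and how much the sampling law should be smoothed. He optimizes over heat times and finds a leading risk constant strictly above the quantization constant of Luschgy and Pagès [2]. These risks decay like powers of $\log N$, so a leading constant determines only the first-order behavior of $\log N$.

We optimize over all sampling laws and, for regularly varying spectra, determine $N$ itself asymptotically. The main step is to show that no deterministic arrangement of points saves even a constant factor over independent sampling. Section 2 states the results, Section 3 proves the lower bound for deterministic clouds, and Section 4 attains it with independent equal-mass clouds.

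## 2 The size of optimal Gaussian clouds

The optimal error exceeds Shannon's distortion-rate function by a logarithmic term and a constant term, both in units of the water level. A constant factor in the number of points changes only the constant term. We state its value, reduce the problem to the expected maximum of a log likelihood, and derive the consequences.

### 2.1 The optimal risk and its transition

Let $\mu$ be a centered Gaussian law on a real separable Hilbert space, with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and $\lambda_1>0$. For $X\sim\mu$ and independent $Y_1,\dots,Y_N\sim\nu$, put

$$
E_N^{\rm det}=\inf_{y_1,\dots,y_N}\mathbb E\min_i|X-y_i|^2,\qquad
E_N^{\rm iid}=\inf_\nu\mathbb E\,W_2^2\Big(\mu,\frac1N\sum_{i=1}^N\delta_{Y_i}\Big).
$$

The first quantity is the least squared distance from $\mu$ to a law with at most $N$ atoms of arbitrary masses. Hence $E_N^{\rm det}\le E_N^{\rm iid}$.

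For $R>0$ define the water level $\theta$, the active dimension $d$ and the distortion-rate function $D$ by

$$
\frac12\sum_j\log_+(\lambda_j/\theta)=R,\qquad d=\#\{j:\lambda_j>\theta\},\qquad D(R)=\sum_j\min(\lambda_j,\theta).
$$

We take $R=\log N$ and let $N\to\infty$ along a sequence. The law $\mu$ may depend on $N$. There are two hypotheses.

**(H1)** The dimension $d$ tends to infinity. The empirical law of $\theta/\lambda_1,\dots,\theta/\lambda_d$ converges weakly to a law $\rho$ on $[0,1]$ with $\rho\{1\}=0$. Only $o(d)$ eigenvalues lie in $[(1-d^{-1/4})\theta,\theta]$.

**(H2)** $\log(\lambda_1/\theta)=o(d)$.

Set

$$
\bar m=\int(1-\varepsilon)\,\rho(d\varepsilon),\qquad
I_k(s)=\int\frac{\varepsilon^k\,\rho(d\varepsilon)}{1-s+s(1-\varepsilon)^2}.
$$

Section 2.3 shows that the equation

$$
(1-I_1(s))^2=I_2(s)\,(I_0(s)-1-s)\tag{1}
$$

has at most one root in $(0,1)$. Let $\sigma$ be this root, or $1$ if there is none. Write $\gamma$ for Euler's constant.

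**Theorem 2.1.** *Define*

$$
\mathcal E_N=D(\log N)+\theta\Big[\log\frac{\pi d\,\bar m^2}{\sigma}+\sigma-2\gamma\Big].
$$

*Under (H1), $E_N^{\rm det}\ge\mathcal E_N-o(\theta)$. Under (H1) and (H2),*

$$
E_N^{\rm det}=\mathcal E_N+o(\theta),\qquad E_N^{\rm iid}=\mathcal E_N+o(\theta),
$$

*and the Voronoi masses $p_i$ of any $N$ points with error $E_N^{\rm det}+o(\theta)$ satisfy $\sum_i|p_i-1/N|\to0$.*

**Corollary 2.2.** *Let $\mu$ be fixed, with eigenvalues regularly varying of index $-b$, $b\ge1$. Then (H1) and (H2) hold, and $\rho$ is the law of $u^b$ for $u$ uniform on $(0,1)$. Define $R_\delta$ by $D(R_\delta)=\delta^2$. As $\delta\to0$, the least $N$ with $E_N^{\rm det}\le\delta^2$ and the least $N$ with $E_N^{\rm iid}\le\delta^2$ are both asymptotic to*

$$
c_b\sqrt{R_\delta}\,e^{R_\delta},\qquad c_b=\frac{\sqrt{2\pi b/\sigma}}{b+1}\,e^{\sigma/2-\gamma}.
$$

*For Brownian motion in $L^2[0,1]$, where $b=2$, both are asymptotic to*

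$$
\frac{2e^{\sigma/2-\gamma}}{3\sqrt{\pi\sigma}}\;\frac1\delta\,\exp\Big(\frac{2}{\pi^2\delta^2}\Big).
$$

For orientation, numerical quadrature in (1) gives $\sigma\approx0.71$ when $b=2$.

**Corollary 2.3.** *Let $d\to\infty$.*

1. *If $\mu=\mathcal N(0,I_d)$, $N^{-2/d}\to\varepsilon\in[0,1)$ and $\log N=o(d^2)$, then both errors equal*
$$
N^{-2/d}\big[d+\log(\pi d)-2\gamma+k(\varepsilon)+o(1)\big],\qquad
k(\varepsilon)=\begin{cases}1+2\log(1-\varepsilon),&\varepsilon\le\frac13,\\[2pt]
\frac{1-\varepsilon}{2\varepsilon}+\log(2\varepsilon(1-\varepsilon)),&\varepsilon\ge\frac13.\end{cases}
$$

2. *Let $Z_d$ be the limit as $N\to\infty$ of $N^{2/d}$ times the least mean squared quantization error of the uniform law on $[0,1]^d$. With $v_d$ the volume of the unit ball,*
$$
Z_d\,v_d^{2/d}=1-\frac{2\gamma+o(1)}{d}.
$$

The unregularized tangent laws in [1] have $\lambda_j\sim c_0j^{-b}$, so Corollary 2.2 applies to them. In the ranges of [1, Theorems 2.2 and 3.2], the best heat time has a larger leading constant. It therefore needs a fixed power, greater than one, of the sample size found here. Our results compare one cloud with the population law and do not cover the two-cloud problem of [1].

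The equivalence $E_N^{\rm det}\sim D(\log N)$ for regularly varying spectra is in [2], and rates for Itô processes are in [3]. For memoryless sources, logarithmic corrections go back to Wyner [4] and Zhang, Yang and Wei [5]. Our change of measure is the standard one of rate-distortion theory, as in [6]. Zador [7] proved

$$
\frac{d}{d+2}\le Z_dv_d^{2/d}\le\Gamma(1+2/d),\tag{2}
$$

and Conway and Sloane [8] conjectured a stronger lower bound based on regular simplices. The two sides of (2) differ asymptotically by a factor $e^{1-\gamma}$ in the number of points. Corollary 2.3 closes this gap. We know of no earlier determination of the constant term in Theorem 2.1, even in the setting of Corollary 2.3.

### 2.2 Reduction to a likelihood maximum

Rescale so that $\theta=1$, and call the eigencoordinates $j\le d$ active. For these put

$$
\varepsilon_j=1/\lambda_j,\qquad m_j=1-\varepsilon_j,\qquad \xi_j=\sqrt{\varepsilon_j}\,x_j.
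$$

By (H1), a fixed positive fraction of the $m_j$ exceed a fixed positive number. Since $\prod_{j\le d}\lambda_j=N^2$, this gives $N\ge e^{cd}$. Positive constants $c,C$ never depend on $N$ or on the points of a cloud, and all estimates are for large $N$. We also write $\mu$ for its active marginal.

Define

$$
L(x,y)=\frac12\sum_{j\le d}\big[\xi_j^2-(x_j-y_j)^2\big],\qquad
L^\perp(x,y)=\sum_{j>d}\big(x_jy_j-\tfrac12y_j^2\big).
$$

Every square-integrable pair with $X\sim\mu$ satisfies

$$
\mathbb E|X-Y|^2=D(\log N)-2\,\mathbb E(L+L^\perp)(X,Y).\tag{3}
$$

With

$$
\ell=\log(\bar m\sqrt{\pi d}),\qquad M_*=\gamma-\tfrac12(\sigma-\log\sigma),
$$

we have $\mathcal E_N=D(\log N)-2(M_*-\ell)$.

The function $Ne^{L(\cdot,y)}$ is the density of $\mathcal N(y,I_d)$ with respect to $\mu$. We write $\mathbb P_y$ and $\mathbb E_y$ after this change of measure.

Let $\nu_0=\mathcal N(0,\operatorname{diag}(\lambda_j-1)_{j\le d})$. Then $Ne^L\mu\otimes\nu_0$ is a Gaussian coupling of $\mu$ and $\nu_0$, which we call the reference coupling. Under it, given $X=x$,

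$$
\frac{Y_j}{\sqrt{\lambda_j-1}}=\sqrt{m_j}\,\xi_j+\sqrt{\varepsilon_j}\,Z_j,\qquad
x_j-Y_j=\sqrt{\varepsilon_j}\,\xi_j-\sqrt{m_j}\,Z_j,\tag{4}
$$

with independent standard normals $Z_j$. Write $\mathbb E^x$ for this conditional expectation.

For $f\in C[0,1]$, with sums over the active coordinates, put

$$
A_d(f)=\sum_j\frac{f(\varepsilon_j)(\xi_j^2-1)}{\sqrt{2d}},\quad
B_d(f)=\sum_j\frac{f(\varepsilon_j)}{\sqrt{2d}}\Big(\frac{y_j^2}{\lambda_j-1}-1\Big),\quad
W_d=\sum_j\frac{(x_j-y_j)^2-1}{\sqrt{2d}}.
$$

Then $L=\sqrt{d/2}\,(A_d(1)-W_d)$.

### 2.3 The limiting Gaussian model

On $L^2(\rho)$ write $\langle f\rangle=\int f\,d\rho$. Let $\varepsilon$ be the identity function and $m=1-\varepsilon$. The quadratic form

$$
\mathcal V(v)=\langle(1-m^2)v^2\rangle-\langle\varepsilon v\rangle^2
$$

is nonnegative because $1-m^2\ge\varepsilon^2$. We use the same letter for its operator.

Take three independent objects: an isonormal process $B$, a centered linear Gaussian process $V$ with variance $\mathcal V$, and a standard normal $W$. Set

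$$
U(v)=B(mv)+V(v),\qquad A(v)=U(v)+\langle\varepsilon v\rangle W.\tag{5}
$$

Then $A$ is isonormal, $\mathbb EA(f)B(g)=\langle mfg\rangle$, and $\mathbb EA(f)W=\langle\varepsilon f\rangle$. By (4), $(A,B,W)$ is the limit of $(A_d,B_d,W_d)$ under the reference coupling.

The operator $Tv=v-\langle\varepsilon v\rangle$ has inverse $T^{-1}f=f+\langle\varepsilon f\rangle/\bar m$. The notation $\mathbb E[\Psi\,\delta_0(G)]$ means the density of $G$ at zero times $\mathbb E[\Psi\mid G=0]$. Since $A(1)-W=U(1)-\bar mW$, integration over $W$ gives

$$
\sqrt{2\pi}\,\bar m\;\mathbb E\big[\Psi(A)\,\delta_0(A(1)-W)\big]
=\mathbb E\big[\Psi(\widetilde A)\,e^{-\widetilde A(1)^2/2}\big],\qquad \widetilde A=U\circ T^{-1},\tag{6}
$$

for continuous $\Psi\ge0$ depending on finitely many coordinates. This remains true for any linear Gaussian process $U$ independent of $W$, with $A$ defined from it by (5).

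Direct expansion gives

$$
\|Tv\|^2-\mathcal V(v)=\langle m^2v^2\rangle-2\langle\varepsilon v\rangle\langle mv\rangle,\tag{7}
$$

which is nonnegative when $\langle\varepsilon v\rangle=0$. Hence the spectrum of $(T^*)^{-1}\mathcal VT^{-1}$ above $1$ is empty or consists of one simple eigenvalue.

For $0<s<1$, the equation $(T^*T-s\mathcal V)v=0$ reads

$$
(1-s+sm^2)v=x+y\varepsilon,\qquad x=\langle\varepsilon v\rangle,\quad y=\langle v\rangle-(1+s)x.
$$

It reduces to $(1-I_1)x=I_2y$ and $(1-I_1)y=(I_0-1-s)x$. A nonzero solution exists exactly when (1) holds. The exceptional eigenvalue, if present, is therefore $1/\sigma$. Consequently

$$
\sup_v\big[\log(1+\mathcal V(v))-\|Tv\|^2\big]=\sigma-1-\log\sigma,\tag{8}
$$

and for some unit vector $e$,

$$
\mathcal V\le T^*Q_*T,\qquad Q_*=I+(\sigma^{-1}-1)\,e\otimes e.\tag{9}
$$

The lower bound uses (8), and the sampling law is built from (9).

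### 2.4 A local limit estimate

**Lemma 2.4.** *Let $Z_j$ be independent standard normals, fix $r\ge0$, and consider*

$$
\Xi=(\Xi_0,\Xi')=a+d^{-1/2}\sum_{j\le d}\big[\alpha_j(Z_j^2-1)+\beta_jZ_j\big]\in\mathbb R\times\mathbb R^r.
$$

*The vector coefficients may depend on $d$, subject to $|\alpha_j|\le C$ and $\sum_j\alpha_{j,0}^2\ge cd$. Then the density of $\Xi_0$ is uniformly bounded for large $d$.*

*Suppose also that $\operatorname{Cov}\Xi\to\Sigma$, and let $G=(G_0,G')\sim\mathcal N(a+o(1),\Sigma)$. For fixed continuous $\psi$ and $0\le\chi\in C_c(\mathbb R^r)$,*

$$
\sqrt d\;\mathbb E\big[\chi(\Xi')e^{-\sqrt d\,\Xi_0};\ \sqrt d\,\Xi_0>\psi(\Xi')\big]
=\mathbb E\big[\chi(G')e^{-\psi(G')}\delta_0(G_0)\big]+o(1).
$$

*No bound on $a$ is required.*

*Proof.* For real $p,q$,

$$
\mathbb Ee^{ip(Z_1^2-1)+iqZ_1}=(1-2ip)^{-1/2}\exp\Big(-ip-\frac{q^2}{2(1-2ip)}\Big).
$$

The modulus is at most $(1+4p^2)^{-1/4}$. A fixed fraction of the $|\alpha_{j,0}|$ are bounded below. Thus the characteristic function of $\Xi$ at $(\tau,z)$ has modulus at most

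$$
(1+c\tau^2/d)^{-cd}\le C/(1+\tau^2)\qquad\text{for }|\tau|\ge C|z|.
$$

Taking $z=0$ proves the density bound.

For small $p$, the logarithm of the one-coordinate expression is $-p^2-q^2/2+O(|p|^3+|p|q^2)$. Covariance convergence gives $\sum|\beta_j|^2=O(d)$. The characteristic functions of $\Xi$ and $G$ therefore differ by $o(1)$ at each point. Fourier inversion and dominated convergence yield

$$
\sqrt d\;\mathbb E f(\sqrt d\,\Xi_0)g(\Xi')=\Big(\int f\Big)\mathbb E[g(G')\delta_0(G_0)]+o(1)
$$

for smooth compactly supported $f,g$. By uniform approximation and the density bound, the corresponding formula holds for every continuous compactly supported function of $(\sqrt d\,\Xi_0,\Xi')$. Finally, bracket the indicator in the statement by continuous ramps, and truncate the exponential tail using the density bound. □

Under $\mathbb P_y$, the quadratic coefficients of $L$ are $-m_j/2$. Its density is thus at most $C/\sqrt d$, so for all $y$ and $t$,

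$$
\mathbb P(L(X,y)+\ell>t)=N^{-1}\mathbb E_y[e^{-L};\,L>t-\ell]\le Ce^{-t}/N.\tag{10}
$$

### 2.5 Deriving the sample sizes

By (3), Theorem 2.1 follows from Theorems 3.1 and 4.1 below.

*Proof of Corollary 2.2.* Regular variation gives $\lambda_{\lceil ud\rceil}/\theta\to u^{-b}$ for $u>0$, which proves (H1) with $\bar m=b/(b+1)$. Potter's bounds give $R\sim bd/2$ and $\log(\lambda_1/\theta)=O(\log d)$, so (H2) holds.

As functions of $R$, we have $D'=-2\theta$ and, almost everywhere, $(\log\theta)'=-2/d$. Hence $D(R-a)=D(R)+2a\theta+o(\theta)$ for $a=O(\log R)$. Theorem 2.1 says that both errors equal

$$
D\big(\log N-\tfrac12\log\log N-\log c_b+o(1)\big).
$$

Since $D$ is strictly decreasing, inversion gives the first claim.

For Brownian motion, $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$. Write $\theta=(\pi x)^{-2}$, so that $|d-x|\le1/2$. Stirling's formula and the midpoint rule give

$$
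R=d\log x-\log\frac{\Gamma(d+\frac12)}{\sqrt\pi}=x-\tfrac12\log2+o(1),
$$

$$
\pi^2D=\frac d{x^2}+\frac1d+O(d^{-3})=\frac2x+O(x^{-3}).
$$

Thus $R_\delta=2/(\pi^2\delta^2)-\frac12\log2+o(1)$. □

*Proof of Corollary 2.3.* In part 1, $\rho$ is the point mass at $\varepsilon$. Equation (1) gives $\sigma=\min\{1,(1-\varepsilon)/(2\varepsilon)\}$, and substitution proves the claim.

For part 2, Zador's theorem [9, Theorem 6.2] applied to $\mathcal N(0,I_d)$ states that

$$
\lim_{N\to\infty}N^{2/d}E_N^{\rm det}=2\pi(1+2/d)^{1+d/2}Z_d.
$$

Choose $N=N_d$ so large that this limit is approximated within $1/d$ and $N^{-2/d}\to0$. The lower bound of Theorem 2.1 does not require (H2). It makes the right side at least $d+\log(\pi d)+1-2\gamma-o(1)$. Stirling's formula gives

$$
2\pi(1+2/d)^{1+d/2}v_d^{-2/d}=d+\log(\pi d)+1+o(1).
$$

Division proves the lower estimate, and (2) supplies the upper one. □

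## 3 A Poisson bound for deterministic clouds

A first-moment argument bounds the chance of finding a nearby point by the expected number $w$ of such points. We improve this to $1-e^{-w}+o(1)$, the value for a Poisson cloud. After conditioning on all but a small part of the Gaussian noise, the relevant events become distant half-spaces, and distant half-spaces cannot avoid overlapping. Only (H1) is assumed in this section.

### 3.1 The bound with offsets

**Theorem 3.1.** *Uniformly over $N/2\le n\le N$, points $y_1,\dots,y_n$ of the Hilbert space, and offsets $|\omega_i|\le1$,*

$$
\ell+\mathbb E\max_i\big[(L+L^\perp)(X,y_i)+\omega_i\big]\le M_*+\log\Big(\frac1N\sum_ie^{\omega_i}\Big)+o(1).\tag{11}
$$

*The Voronoi masses $p_i$ of these points satisfy, with the same uniformity,*

$$
\frac38\Big(\sum_i|p_i-1/n|\Big)^2\le M_*+\log\frac nN-\ell-\mathbb E\max_i(L+L^\perp)(X,y_i)+o(1).\tag{12}
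$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Proposition 3.2.** *Let $t_0$ exceed an absolute constant. For a standard Gaussian vector $Z$ in any finite dimension, finitely many unit vectors $u_i$, and thresholds $t_i\ge t_0$,*

$$
\mathbb P(u_i\cdot Z\le t_i\text{ for all }i)\ge\exp\Big(-e^{2/t_0}\sum_i(1-\Phi(t_i))\Big).
$$

Proposition 3.2 is a one-sided relative of Šidák's inequality [10]. Centering replaces symmetry in the correlation inequalities of Szarek and Werner [11] and Nakamura and Tsuji [12]. Centering by exponential tilts appears in Mulgund's work on the weak simplex conjecture [13]. We owe that idea to these papers and give a direct proof of the form needed here.

Forced overlap of balls was studied by Erdős, Few and Rogers [14]. Hoehner and Kur [15] obtained the Poisson bound for antipodal families of spherical caps in a subexponential range. Here the number of points is at least exponential in $d$, and Section 3.3 supplies the localization needed in that range. Thresholds depending on the source point, like $\psi$ below, also occur in the dual bound of Gou and Long [16].

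### 3.2 Distant half-spaces

We begin with a scalar estimate. Suppose $g$ is a probability density on $(-\infty,t]$ with mean zero, and $g/\varphi$ is log-concave. For large $t$ we claim

$$
g(t)\le e^{2/t}\varphi(t).\tag{13}
$$

Let $\alpha=t^{-2}$ and $g_*(s)=\varphi(s-\alpha)/\Phi(t-\alpha)$ for $s\le t$. The mean of $g_*$ is $\alpha-\varphi(t-\alpha)/\Phi(t-\alpha)$, which is nonnegative for large $t$.

If $g(t)>g_*(t)$, log-concavity of $g/g_*$ makes $\{g>g_*\}$ a nondegenerate interval ending at $t$. Its left endpoint $s_0$ is finite because the two masses agree. Then $\int(s-s_0)(g-g_*)\,ds>0$, so $g$ has positive mean, a contradiction. Therefore $g(t)\le g_*(t)\le e^{2/t}\varphi(t)$.

*Proof of Proposition 3.2.* Remove redundant constraints so that the $u_i$ are distinct. For $\tau\ge0$ put

$$
K_\tau=\{x:u_i\cdot x\le t_i+\tau\text{ for all }i\},
$$

$$
F(\tau,z)=\log\mathbb E[e^{z\cdot Z};\,Z\in K_\tau],\qquad \Psi(\tau)=\min_zF(\tau,z).
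$$

The set $K_\tau$ contains the centered ball of radius $t_0+\tau$. Minimizers $z_\tau$ therefore exist in a fixed compact set, and $\Psi$ is continuous. Jensen's inequality on that ball gives

$$
\log\mathbb P(|Z|\le t_0+\tau)\le\Psi(\tau)\le0,
$$

so $\Psi(\infty)=0$.

Restrict the Gaussian law to $K_\tau$, tilt it by $e^{z_\tau\cdot x}$, and normalize. This probability law has mean zero because $\nabla_zF=0$ at $z_\tau$. Let $g_i$ be the density of $u_i\cdot x$ under it, defined by integration over slices. Marginals of log-concave functions are log-concave [17], so $g_i/\varphi$ is log-concave.

Moving the facets and applying (13) gives

$$
\partial_\tau F(\tau,z)\big|_{z=z_\tau}=\sum_ig_i(t_i+\tau)\le e^{2/t_0}\sum_i\varphi(t_i+\tau).
$$

Since $\Psi(\tau+h)\le F(\tau+h,z_\tau)$, the same bound holds for the upper right Dini derivative of $\Psi$. Integrate it over $[0,\infty)$ and use $\log\mathbb P(Z\in K_0)=F(0,0)\ge\Psi(0)$. □

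### 3.3 Gaussian localization

Fix $v\in C[0,1]$ and define a function of the active coordinates by

$$
\psi(x)=-\tfrac12A_d(1)^2+\tfrac12A_d(Tv)^2-\tfrac12\log(1+\mathcal V(v)).
$$

The variables $\psi(X)$ are bounded in $L^2$.

**Proposition 3.3.** *Fix $t\in\mathbb R$ and a sequence $s_d=o(\sqrt d)$. Uniformly over finite families $y_i\in\mathbb R^d$ and $|\omega_i|\le s_d$, with $w=N^{-1}\sum_ie^{\omega_i}$,*

$$
\mathbb P\Big(\max_i[L(X,y_i)+\omega_i]+\ell\le\psi(X)+t\Big)\ge\exp(-we^{-t})-o(1).
$$

*Proof.* It suffices to treat an arbitrary sequence of families with $w$ bounded.

**Irregular points.** Under $\mathbb P_y$, the statistic $A_d(f)$ has mean

$$
a_y(f)=(2d)^{-1/2}\sum_jf(\varepsilon_j)(\varepsilon_jy_j^2-m_j),
$$

and

$$
\begin{aligned}
\operatorname{Cov}_y(A_d(f),A_d(g))&=\frac1d\sum_j(fg)(\varepsilon_j)\,\varepsilon_j^2(2y_j^2+1),\\
\operatorname{Cov}_y(A_d(f),W_d)&=\frac1d\sum_jf(\varepsilon_j)\,\varepsilon_j.
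\end{aligned}\tag{14}
$$

Let $\mathcal F=\{1,\ \varepsilon,\ \varepsilon Tv,\ \varepsilon(Tv)^2\}$ and $a(y)=\max_{f\in\mathcal F}|a_y(f)|$. Call $y$ regular if $a(y)\le d^{3/8}$.

The event $\{\max_{\mathcal F}|A_d(f)|\le d^{1/4}\}$ has $\mu$-probability tending to one. For irregular $y$, Chebyshev's inequality bounds its $\mathbb P_y$-probability by

$$
C(1+a(y)/\sqrt d)/a(y)^2\le Cd^{-3/4}.
$$

By the change of measure, the chance that this event occurs and some irregular index has $L+\omega_i+\ell>-H$ is at most $Cwe^{H+\ell}d^{-3/4}$. This tends to zero for each fixed $H$. Since $\psi(X)$ is tight, we may delete all irregular points.

**The first moment.** For regular $y$ we have $\sum_j\varepsilon_jy_j^2\le2d$. By (14), the covariance of $(A_d(1),A_d(Tv),W_d)$ tends to that of the model (5) with $U=a_y+V$. The means agree exactly.

Let $|\omega|\le s_d$. Apply Lemma 2.4 with

$$
\Xi_0=\frac{L+\omega+\ell}{\sqrt d}=\frac{A_d(1)-W_d}{\sqrt2}+o(1),\qquad \Xi'=(A_d(1),A_d(Tv)).
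$$

In (6), the factor $e^{-\widetilde A(1)^2/2}$ cancels the contribution of the first term of $\psi$. For fixed $H$ and $t'$ we obtain

$$
\begin{aligned}
&Ne^{-\omega}\,\mathbb P\big(L(X,y)+\omega+\ell>\psi(X)+t',\ |\Xi'|\le H+1\big)\\
&\qquad\le e^{-t'}\sqrt{1+\mathcal V(v)}\;\mathbb Ee^{-U(v)^2/2}+o(1)\le e^{-t'}+o(1).
\end{aligned}\tag{15}
$$

The last step holds because $U(v)$ is normal with variance $\mathcal V(v)$, whatever its mean. The estimate is uniform over regular $y$ and $|\omega|\le s_d$.

**Conditional half-spaces.** Put $\zeta=d^{-3/4}$. Write $X=X'+\sqrt\zeta\,Z$ in $\mathbb R^d$, where $Z$ is standard Gaussian and independent of $X'\sim\mathcal N(0,\operatorname{diag}(\lambda_j-\zeta))$. The laws of $X'$ and $X$ have relative entropy $O(d\zeta^2)=o(1)$. With $\Delta=\frac\zeta2\sum_jm_j(Z_j^2-1)$, we have exactly

$$
L(X,y)+\Delta=L(X',y)+\sqrt\zeta\sum_j(y_j-m_jX_j')Z_j-\frac\zeta2\sum_jm_j.\tag{16}
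$$

Given $X'$, the event

$$
\mathcal H_i=\{L(X,y_i)+\Delta+\omega_i+\ell>\psi(X')+t\}
$$

is therefore defined by an affine inequality in $Z$.

Let $\Omega$ be the event that $|\Xi'(X')|\le H$ and that all the numbers

$$
b_i=\log d-[L(X',y_i)+\omega_i+\ell]
$$

are nonnegative. By (10) and the entropy bound, $\mathbb P(\Omega^c)\le C/H^2+o(1)$, with $C$ independent of $H$.

On $\Omega$ we have $\sum_j\varepsilon_jX_j'^2\le2d$, and the definition of $L$ gives $|X'-y_i|^2\le3d+2b_i$. The vector $(y_{ij}-m_jX_j')_j$ thus has norm at most $C\sqrt{d+b_i}$. The last term of (16) is at most $-cd^{1/4}$. Hence $\mathcal H_i$ is empty or is a half-space whose distance from the origin is at least

$$
\frac{cd^{1/4}+b_i}{Cd^{-3/8}\sqrt{d+b_i}}\ge cd^{1/8}.
$$

Apply Proposition 3.2 conditionally on $X'$, and then Jensen's inequality. This gives

$$
\mathbb P(\text{no }\mathcal H_i\text{ occurs})\ge\exp\Big(-(1+o(1))\sum_i\mathbb P(\mathcal H_i\cap\Omega)\Big)-\mathbb P(\Omega^c).\tag{17}
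$$

**Removing the linearization.** The tilt $Ne^{L(X,y)}$ does not change the law of $Z$ given $X$. Its coordinates are independent with laws $\mathcal N(\sqrt\zeta\,\varepsilon_jX_j,\,1-\zeta\varepsilon_j)$.

For $f\in\{1,Tv\}$, the change in $A_d(f)$ from $X'$ to $X$ is

$$
\Delta_f=(2d)^{-1/2}\sum_jf(\varepsilon_j)\varepsilon_j\big(2\sqrt\zeta X_jZ_j-\zeta Z_j^2\big).
$$

Under $\mathbb P_y$ with $y$ regular, $\Delta_f$ has mean $O(\zeta\sqrt d)$ and variance $O(\zeta)$. The mean and variance of $\Delta$ are $O(\zeta^2d)$. All three errors thus have $L^2$ norm $O(d^{-1/4})$, and the same holds without the tilt.

A Gaussian polynomial $P$ of degree at most two satisfies $\mathbb E\exp(|P|/(C\|P\|_2))\le2$, by hypercontractivity [18]. The event that one of the three errors exceeds $d^{-1/8}$ in absolute value therefore has $\mathbb P_y$-probability at most $Ce^{-cd^{1/8}}$.

On $\mathcal H_i\cap\Omega$ we have $e^{-L}\le C_H\sqrt d\,e^{\omega_i+\Delta}$. By Cauchy–Schwarz, the exceptional event contributes $o(e^{\omega_i}/N)$ to $\mathbb P(\mathcal H_i\cap\Omega)$. On its complement, (15) applies with $t'=t-\eta$ for any fixed $\eta>0$. Consequently

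$$
\sum_i\mathbb P(\mathcal H_i\cap\Omega)\le we^{-t+\eta}+o(1).
$$

If no $\mathcal H_i$ occurs, the inequality in the proposition holds with $t+\eta$ in place of $t$, outside an event of probability $o(1)$. Use (17), shift $t$, and let $H\to\infty$ and $\eta\to0$. □

### 3.4 Inactive coordinates and expectations

We treat $L^\perp(X,y)$ as a random offset. It is independent of the active coordinates, and $\mathbb Ee^{L^\perp}\le1$ because $\lambda_j\le1$ for $j>d$.

Let $\beta=d^{-1/4}$ and $\mathcal J=\{j>d:\lambda_j\ge1-\beta\}$. By (H1), $k=|\mathcal J|=o(d)$. Choose $s=o(\sqrt d)$ with $\beta s\to\infty$ and $k/s^2\to0$. Split $L^\perp=L_1+L_2$ into the independent sums over $\mathcal J$ and over the other inactive coordinates. Each has exponential mean at most one.

Put $\Theta=\sum_{\mathcal J}X_j^2/\lambda_j$. Gaussian integration gives, for $a>0$,

$$
\mathbb Ee^{(1+a)L_1-a\Theta/2}\le(1+a)^{-k/2},\qquad \mathbb Ee^{(1+\beta)L_2}\le1.
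$$

The first bound implies

$$
\mathbb E[e^{L_1};\,L_1>s,\ \Theta\le k+s]\le e^{-as/2+ka^2/4}.
$$

Taking $a=s/k$, we find uniformly in $y$ that

$$
\mathbb E\big[e^{L^\perp};\,|L^\perp|>2s,\ \Theta\le k+s\big]\le e^{-2s}+e^{-\beta s}+e^{-s^2/(4k)}\longrightarrow0.\tag{18}
$$

The last term is absent if $k=0$. Also $\mathbb P(\Theta>k+s)\le2k/s^2\to0$.

*Proof of Theorem 3.1.* Add a bounded constant to the offsets so that $N^{-1}\sum e^{\omega_i}=1$. Let

$$
M=\ell+\max_i[(L+L^\perp)(X,y_i)+\omega_i].
$$

Condition on the inactive coordinates, and give index $i$ the weight $N^{-1}e^{\omega_i+L^\perp(X,y_i)}$. By (18), the total weight of indices with $|L^\perp|>2s$ tends to zero in probability. By (10) and tightness of $\psi(X)$, these indices change $\mathbb P(M-\psi(X)\le t)$ by $o(1)$.

The remaining total weight has mean at most one. Proposition 3.3 and Jensen's inequality give

$$
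\mathbb P(M-\psi(X)\le t)\ge\exp(-e^{-t})-o(1).
$$

Estimate (10) also gives $\mathbb P(M>t)\le Ce^{-t}$, so the positive parts of $M-\psi(X)$ are uniformly integrable. The standard Gumbel law has mean $\gamma$. Integration in $t$ yields

$$
\limsup\mathbb EM\le\gamma+\lim\mathbb E\psi(X)=\gamma-\tfrac12-\tfrac12\big[\log(1+\mathcal V(v))-\|Tv\|^2\big].
$$

Continuous functions are dense in $L^2(\rho)$, so (8) proves (11).

For (12), put $z=\sum_i|p_i-1/n|\le2$ and $\omega_i=(z/2)\operatorname{sgn}(p_i-1/n)$. Keeping the original Voronoi assignment shows that these offsets increase the expected maximum by at least $\sum_ip_i\omega_i$. Hoeffding's lemma gives

$$
\sum_ip_i\omega_i-\log\Big(\frac1n\sum_ie^{\omega_i}\Big)\ge\frac{z^2}2-\frac{z^2}8.
$$

Insert this in (11). □

## 4 Optimal sampling with equal masses

We reweight $\nu_0$ by a function of finitely many quadratic statistics. With nearest-point assignment, the resulting random cloud nearly attains the lower bound, so its cell masses are nearly equal by (12). We then modify a small part of the sampling law to make the masses exactly equal at small cost. Both (H1) and (H2) are assumed in this section.

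### 4.1 The sampling bounds

**Theorem 4.1.** *With $\theta=1$, we have $E_N^{\rm iid}\le\mathcal E_N+o(1)$. It suffices to use sampling laws on the active subspace.*

**Proposition 4.2.** *For each $\eta>0$ there are laws $\nu$, with $c_\eta\nu_0\le\nu\le C_\eta\nu_0$, having the following property. If $n/N\to a\in[1/2,1]$ and $Y_1,\dots,Y_n\sim\nu$ are independent of each other and of $X$, then $M=\ell+\max_{i\le n}L(X,Y_i)$ is tight and*

$$
\liminf\mathbb EM\ge M_*+\log a-\eta.
$$

Throughout, $\Lambda=\sum_{j\le d}\lambda_j$. By (H2), $d\le\Lambda=e^{o(d)}$. We use the Bernstein and Efron–Stein inequalities from [19].

### 4.2 A small-ball estimate

**Lemma 4.3.** *For $0\le t\le cd$,*

$$
\mu\big\{x:\ N\nu_0(L(x,\cdot)+\ell\ge-t)<e^{t/4}\big\}\le Ce^{-ct}.
$$

*Proof.* Fix $x$ with $\sum\xi_j^2\le2d$, and put $g(u)=e^{-u}N\nu_0(L(x,\cdot)\ge-u)$. This function is log-concave by [17], since $L$ is concave in $y$. It is the density of $E-L$ under $\mathbb E^x$, where $E$ is an independent standard exponential variable.

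By (4), its cumulant generating function is

$$
H(s)=-\log(1-s)+\frac12\sum_j\Big[-s\xi_j^2-\log(1-sm_j)+\frac{s\varepsilon_j\xi_j^2}{1-sm_j}\Big].
$$

Thus $H'(0)=1-\sqrt{d/2}\,A_d(m)$, and $cd\le H''(s)\le Cd$ for $|s|\le1/2$.

If $|u-H'(0)|\le cd$, choose $s$ in this interval with $H'(s)=u$. A log-concave density of variance $v$ is at least $1/(8\sqrt v)$ at its mean [20, Lemma 5.5]. Applied to the tilted density, this gives

$$
g(u)\ge cd^{-1/2}e^{H(s)-su}\ge cd^{-1/2}\exp\big(-C(u-H'(0))^2/d\big).
$$

Take $u=t+\ell$. Whenever $C\le t\le cd$ and $A_d(m)^2\le ct$, we obtain

$$
N\nu_0(L+\ell\ge-t)\ge\exp\big(t-C(1+A_d(m)^2+t^2/d)\big)\ge e^{t/4}.
$$

Bernstein's inequality bounds the measure of the excluded $x$ by $Ce^{-ct}$. Bounded $t$ is covered by enlarging $C$. □

### 4.3 The sampling law

Let $S$ be a strictly positive operator on $L^2(\rho)$ such that $S-I$ has finite rank and its range consists of continuous functions. Let $F(B)$ be the likelihood ratio that changes the covariance of $B$ from $I$ to $S$. It is a continuous function of finitely many $B(f)$. Define

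$$
\kappa_F=\sqrt{2\pi}\,\bar m\;\mathbb E[F(B)\,\delta_0(A(1)-W)\mid A].
$$

The conditional density exists because $\operatorname{Var}(W\mid A)=1-\langle\varepsilon^2\rangle>0$. We use the same notation for other weights in place of $F$.

After the change of measure by $F$, the process $\widetilde A$ in (6) has covariance

$$
Q_S=(T^*)^{-1}(mSm+\mathcal V)T^{-1}.
$$

This is a finite-rank perturbation of $I$. It is injective because $m>0$ almost everywhere, and hence it is invertible. By (6), $\kappa_F$ is $e^{-A(1)^2/2}$ times the likelihood ratio of covariance $Q_S$ to covariance $I$. Therefore

$$
2\,\mathbb E\log\kappa_F=-1-\operatorname{tr}(Q_S^{-1}-I)-\log\det Q_S.\tag{19}
$$

We can make $Q_S$ approach $Q_*$. By (7) and (9), the operator $P=T^*Q_*T-\mathcal V-m^2$ has finite rank, and $m^2+P\ge0$. For $0<\tau<1$ set $\chi=(1-\tau)\mathbf 1_{m\ge\tau}$ and

$$
S=I+(\chi/m)\,P\,(\chi/m)\ge1-\chi^2\ge\tau.
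$$

Then $m(S-I)m=\chi P\chi\to P$ in trace norm as $\tau\to0$, because $\rho\{1\}=0$. An arbitrarily small further perturbation makes the range of $S-I$ consist of continuous functions. At $Q_*$ the right side of (19) equals $\log\sigma-\sigma$. We may therefore fix $S$ with

$$
\gamma+\mathbb E\log\kappa_F>M_*-\eta.
$$

Choose a small $\beta>0$ and a continuous compactly supported $F_0$ with $0\le F_0\le F$. The variable $\log\kappa_1$ is integrable, by the case $S=I$. Monotone convergence as $F_0\uparrow F$ shows that these choices can be made so that

$$
\kappa=\frac{\kappa_{F_0}+\beta\kappa_1}{\mathbb EF_0(B)+\beta}\qquad\text{satisfies}\qquad\gamma+\mathbb E\log\kappa\ge M_*-\eta.
$$

*Proof of Proposition 4.2.* Let $\nu$ be proportional to $(F_0(B_d)+\beta)\nu_0$. By (4),

$$
\mathbb E^xB_d(f)=A_d(mf),\qquad\mathbb E^x(A_d(1)-W_d)=A_d(m).
$$

The conditional covariances are averages of affine functions of the $\xi_j^2$ with bounded coefficients. They converge in probability to constants. By the law of total covariance, these are the conditional covariances given $A$ in (5).

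Apply Lemma 2.4 under $\mathbb E^x$ to the two parts of $\nu$, with $\Xi_0=(L+\ell)/\sqrt d$. For every $t$ it gives the convergence in law

$$
N\nu(L(X,\cdot)+\ell>t)=\mathbb E^X\Big[\frac{d\nu}{d\nu_0}(Y)\,e^{-L};\ L+\ell>t\Big]\ \Longrightarrow\ \kappa e^{-t}.
$$

Thus $\mathbb P(M\le t)\to\mathbb E\exp(-a\kappa e^{-t})$. The limiting law has mean $\gamma+\log a+\mathbb E\log\kappa$.

It remains to control the negative part of $M$. Since $\nu\ge c_\eta\nu_0$, Lemma 4.3 gives $\mathbb P(M<-t)\le C_\eta e^{-ct}$ for $t\le cd$. Also $\|M_-\|_2\le\|L(X,Y_1)+\ell\|_2\le C_\eta\Lambda$. By Cauchy–Schwarz, the event $\{M<-cd\}$ contributes at most $C_\eta\Lambda e^{-cd}=o(1)$ to $\mathbb EM_-$. The negative parts are uniformly integrable, and Fatou's lemma finishes the proof. □

### 4.4 Equalizing the masses

We now prove Theorem 4.1. Fix $0<\eta<1/4$.

**Admissible pairs.** Put $q_*=\Lambda^{-4}$ and $t(q)=C_0\log(2/q)$. For $C_0$ large and every $q\in[q_*,1]$, Lemma 4.3 gives

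$$
\nu_0(L(x,\cdot)+\ell\ge-t(q))\ge\frac6{qN}\tag{20}
$$

outside a set of $x$ of measure at most $q/4$. Let $K=e^{\ell+t(q_*)}=e^{o(d)}$.

The kernel $k(x,x')=N^2\int e^{L(x,y)+L(x',y)}\nu_0(dy)$ is the density, with respect to $\mu\otimes\mu$, of a Gaussian pair with coordinate correlations $m_j$. Gaussian integration gives

$$
\log\int k(x,x')^2\mu(dx')=\log N+\sum_j\Big[\frac{m_j^2\xi_j^2}{1+m_j^2}-\frac12\log\big((1+m_j)(1+m_j^2)\big)\Big].
$$

The mean of the sum is at most

$$
\sum_j\Big[\frac{m_j^2}{1+m_j^2}-\log(1+m_j^2)\Big]\le-2cd.
$$

Let $\mathcal T$ be the set where the sum is at most $-cd$. Bernstein's inequality gives $\mu(\mathcal T^c)\le e^{-c'd}\le q_*/4$.

Define

$$
\mathcal G=\{(x,y):x\in\mathcal T,\ e^{L(x,y)}\ge1/K\},\qquad \mathcal G_y=\{x:(x,y)\in\mathcal G\}.
$$

Since $\mathbf 1_{\mathcal G}\le Ke^L$, every section of $\mathcal G$ has measure at most $K/N$ under the corresponding marginal $\mu$ or $\nu_0$. Fubini's theorem and the definition of $\mathcal T$ give

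$$
\iint\mu(\mathcal G_y\cap\mathcal G_{y'})^2\,\nu_0(dy)\nu_0(dy')\le K^4N^{-3}e^{-cd}.\tag{21}
$$

We will draw independent points $Y_i$ and send a fraction $\pi_i(x)$ of the mass at $x$ to $Y_i$, using only pairs in $\mathcal G$. These fractions will sum to at most one. Each retained point will have load $P_i=\int\pi_i\,d\mu$ with

$$
\mathbb E[P_i\mid Y_i]=1/N.\tag{22}
$$

**First stage.** Draw $n=\lfloor(1-\eta)N\rfloor$ points from the law $\nu$ of Proposition 4.2, with accuracy $\eta^5$. Let $V_i$ be the intersection of the $i$th Voronoi cell with $\mathcal G_{Y_i}$, and put $J(y)=\mathbb E[\mu(V_1)\mid Y_1=y]$.

Tightness of $M$ shows that $\mathbb E\sum_i\mu(V_i)\to1$. Taking expectations in (12) therefore gives

$$
\int|nJ-1|\,d\nu\le\mathbb E\sum_i|\mu(V_i)-1/n|\le\sqrt{8/3}\,\eta^{5/2}+o(1)\le\eta^2.
$$

In particular $\nu(J<1/N)\le\eta$.

Retain $Y_i$ if $J(Y_i)\ge1/N$, and set $\pi_i=\mathbf 1_{V_i}/(NJ(Y_i))$. Discard the other points without recomputing the cells. Then (22) holds, and the expected unassigned mass is at most $3\eta$.

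By (10), $\|M_+\|_2\le C$ independently of $\eta$. Cauchy–Schwarz gives

$$
\mathbb E\sum_{i\le n}\int\pi_i\,(L(\cdot,Y_i)+\ell)\,d\mu\ge\mathbb EM-C\sqrt\eta\ge M_*-C\sqrt\eta-o(1).\tag{23}
$$

**Second stage.** Add points in blocks of size $\lfloor N/(2K^2)\rfloor$. At the start of a block, let $r(x)$ be the expected unassigned fraction at $x$, and put $q=\int r\,d\mu$. Both are deterministic. Stop if $q<q_*$.

Otherwise set

$$
\mathcal S=\mathcal G\cap\{L+\ell\ge-t(q)\},\qquad f(y)=\int r(x)\mathbf 1_{\mathcal S}(x,y)\,\mu(dx).
$$

We have $f\le K/N$, and (20) gives $\int f\,d\nu_0\ge3/N$. Hence $\nu_0(f\ge2/N)\ge1/K$. Draw the points of this block independently from $\nu_0$ conditioned on $\{f\ge2/N\}$. This law is at most $K\nu_0$.

Process these points in order. Let $R_i(x)$ be the actual unassigned fraction before point $i$, and let $r_i=\mathbb ER_i$. Set

$$
\pi_i(x)=a_i(Y_i)\,\mathbf 1_{\mathcal S}(x,Y_i)\,R_i(x),\qquad
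a_i(y)=\Big(N\int r_i(x)\mathbf 1_{\mathcal S}(x,y)\,\mu(dx)\Big)^{-1}.
$$

As long as $a_i\le1$, independence of $Y_i$ and $R_i$ gives $r_{i+1}\ge(1-K^2/N)r_i$. By induction, $r_i\ge r/2$ and $a_i(Y_i)\le1$ throughout the block. The assignment is thus feasible, and (22) holds.

Each point lowers the expected unassigned mass by exactly $1/N$, so there are at most $3K^2$ blocks. Since $t$ is decreasing, the second stage adds at least

$$
-\int_0^{3\eta}t(q)\,dq\ge-C\sqrt\eta\tag{24}
$$

to the expected integral of $L+\ell$.

**Fluctuations of the loads.** At most $2N$ points were drawn, each from a law bounded by $K\nu_0$. Delete a point $Y_l$ while keeping all deterministic functions in the construction fixed. For $i\ne l$, this changes $\pi_i$ only on $\mathcal G_{Y_i}\cap\mathcal G_{Y_l}$, and by at most one.

The Efron–Stein inequality and (21) give

$$
\mathbb E\operatorname{Var}(P_i\mid Y_i)\le\sum_{l\ne i}\mathbb E\,\mu(\mathcal G_{Y_i}\cap\mathcal G_{Y_l})^2\le2K^6N^{-2}e^{-cd}.
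$$

Together with (22), this shows that

$$
\mathbb E\sum_{i\text{ retained}}|P_i-1/N|\le CK^3e^{-cd/2}\le q_*.\tag{25}
$$

**Completion to an independent sample.** Let $\bar\nu$ be the mixture with the following components:

- $\nu$ conditioned on $\{J\ge1/N\}$, with weight $n\,\nu(J\ge1/N)/N$;
- each block law, with weight equal to the block size divided by $N$;
- $\nu_0$, with the remaining weight, which lies in $[0,q_*)$.

An independent $N$-sample from $\bar\nu$ has multinomial component counts. Couple it with the retained cloud by sharing as many points as possible in each component. The expected number of unshared points is at most $q_*N+CK^2\sqrt N\le2q_*N$, since $N\ge e^{cd}$.

Remove the assignments to unshared points, and scale down every load exceeding $1/N$. Couple the remaining marginal deficits by their normalized product. This gives a transport plan from $\mu$ to the equal-mass empirical law of the independent sample. By (25), the expected total mass removed or added is $O(q_*)$.

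On $\mathcal G$ we have $|y|^2\le4|x|^2+4\log K$. Hence (22) gives $\int|y|^4d\bar\nu\le C\Lambda^2$. The expected integral of $(L+\ell)^2$ is therefore at most $C\Lambda^2$ under both the partial and the completed plan. By Cauchy–Schwarz, completion changes the expected integral of $L+\ell$ by $O(\Lambda\sqrt{q_*})=o(1)$.

By (23) and (24), the completed plan has

$$
\mathbb E\int(L+\ell)\ge M_*-C\sqrt\eta-o(1),
$$

with $C$ independent of $\eta$. All its atoms lie in the active subspace, so $L^\perp=0$. Identity (3) gives $E_N^{\rm iid}\le\mathcal E_N+C\sqrt\eta+o(1)$. Letting $\eta\to0$ proves Theorem 4.1, and with it Theorem 2.1. □
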